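# On the detection of recursively restored data in incomplete data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besides a parameter estimate, the recursive stochastic EM algorithm (RSEM) produces a completed version of the data. We ask how well a sequence completed on-line can imitate genuine complete data. For smooth identifiable i.i.d. models with nonsingular observed information, the answer depends on the fractions of missing information $f_1,\dots,f_p$, assumed not all zero, through

$$c_*=\max_{0<\beta<1}\ \frac12\sum_{j=1}^p\frac{\beta(1-\beta)f_j}{1-\beta f_j}.$$

For each $\varepsilon>0$, a single test, which knows neither the parameter nor the algorithm, detects every on-line restoration with error at most $n^{-c_*+\varepsilon}$ for large $n$, at almost every parameter. A tempered RSEM algorithm, started at random, forces an error of at least $n^{-c_*-o(1)}$ on every test. Algorithms whose restorations are independent given the observations have a strictly larger exponent almost everywhere. If the $n$-th restoration may wait for $d(n)$ observations, the restored and genuine laws can be made equivalent at all parameters if and only if $\sum 1/d(n)<\infty$.

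**AMS Classification Code:** 62F03, 62L20, 62B10.

**Keywords:** Incomplete data; stochastic EM; sequential imputation; missing information; error exponent.

## 1 Introduction

Many algorithms for incomplete data replace what is missing by simulated values. In a recursive setting, each record is completed on arrival and never revised. Sequential imputation (Kong et al., 1994) works in this way, and so does the RSEM algorithm studied by Yao (1999). These algorithms are usually judged by their inference about the parameter. We examine the completed sequence itself, and ask whether it can pass for genuine data.

Let $X$ be the complete datum and $Y=\Phi(X)$ its observed part. For $\theta$ in an open set $\Theta\subset\mathbb R^p$, the density of $X$ factors as $\pi_\theta(x)=g_\theta(y)k_\theta(x\mid y)$, where $k_\theta(\cdot\mid y)$ lives on $\mathcal X(y)=\Phi^{-1}(y)$. Given i.i.d. observations $Y_1,Y_2,\dots$, the RSEM algorithm is

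$$X_{n+1}\sim k_{\theta_n}(\cdot\mid Y_{n+1}),\qquad \theta_{n+1}=\theta_n+\gamma_n\nabla\log\pi_{\theta_n}(X_{n+1}).\tag{1}$$

We compare it with all procedures of the following kind.

**Restorers.** Let $d(n)\ge n$ be a nondecreasing sequence of integers. A *restorer with look-ahead $d$* draws $X_n\in\mathcal X(Y_n)$ from a kernel
$$q_n(dx\mid X_1,\dots,X_{n-1};\,Y_1,\dots,Y_{d(n)})$$
that does not depend on $\theta$. It is *on-line* if $d(n)=n$. Memory and computation are unrestricted, and internal randomization is covered by integrating it out.

Let $P_\theta$ be the law of an i.i.d. sequence from $\pi_\theta$. Let $Q_\theta$ be the law of the restored sequence when the $Y_n$ are i.i.d. from $g_\theta$. A test $T=T(X_1,\dots,X_n)$ answers $0$ (genuine) or $1$ (restored). Put

$$\Delta_n(\theta)=\inf_T\,\{P_\theta(T=1)+Q_\theta(T=0)\}.$$

Under the regularity assumptions of §2, we prove that every on-line restorer has $\Delta_n(\theta)\le n^{-c_*(\theta)+o(1)}$ for Lebesgue-almost every $\theta$. A randomly started modification of (1) satisfies the reverse inequality for every $\theta$. We also determine the trade-off between the two kinds of error. An exceptional set is unavoidable, since a restorer that always uses $k_{\theta_0}$ is perfect at $\theta_0$.

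The closest earlier result concerns off-line restoration. Yamazaki (2014) showed that, when $n$ latent labels are restored after all $n$ observations have been seen, the Kullback–Leibler divergence from the true law stays bounded. Its limit is explicit for both the maximum likelihood and the Bayes methods. No consistent detection is then possible.

At the other extreme, when nothing is observed, the problem belongs to universal coding. The relevant constant there is $p/2$ (Rissanen, 1984; Clarke and Barron, 1990; see Yagli et al., 2018, for Rényi divergences), which is the limit of $c_*$ as all $f_j\to1$. In sequential prediction with side information as studied by Bhatt and Kim (2021), the law of the side information is unrelated to the conditional law to be learned. Here the two share their parameter. Sample amplification (Axelrod et al., 2020) asks a similar question about simulated data, but off-line and without missing values. We know of no earlier determination of error exponents for on-line restoration.

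In §2 we show that RSEM with slow gains is easy to detect. In §3 we construct the optimal test and the optimal restorer. In §4 we show that reusing restored values, as (1) does, is necessary for optimality, and we find the delay needed to escape detection. Mixtures are treated in §5.

## 2 Do the restored data look genuine?

The sample spaces are standard Borel, and the reference measures for $g_\theta$ and $k_\theta$ do not depend on $\theta$. Let $I_o(\theta)$ be the Fisher information of $g_\theta$, and $I_m(y;\theta)$ that of $k_\theta(\cdot\mid y)$. Put $I_m(\theta)=\mathbb E_\theta I_m(Y;\theta)$ and $I_c=I_o+I_m$.

**Assumptions (R).**

(a) The densities $g_\theta$ and $k_\theta$ are positive and $C^3$ in $\theta$.

(b) Each point of $\Theta$ has a neighbourhood $V$ on which the derivatives of orders 1 to 3 of $\log g_\theta(\Phi(x))$ and $\log k_\theta(x\mid\Phi(x))$ are bounded by a function $M(x)\ge1$. For every $j\geq 1$,
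$$M_j(y):=\sup_{\theta\in V}\int M(x)^jk_\theta(x\mid y)\,dx\quad\text{satisfies}\quad\sup_{\theta\in V}\mathbb E_\theta M_j(Y)<\infty .$$

(c) Distinct parameters give distinct laws of $Y$. For all $\theta$, $I_o(\theta)$ is positive definite and $I_m(\theta)\ne0$.

These assumptions hold throughout. They give the usual identities for scores and informations. We write $C$ for constants and $H(y)$ for functions of the form $CM_j(y)$; both may change from line to line. By Jensen's inequality, $H(Y)$ has moments of all orders, locally uniformly in $\theta$. The map $I_m(y;\cdot)$ is locally Lipschitz with constant $H(y)$, and $I_o,I_m$ are locally Lipschitz.

The *fractions of missing information* $f_j\in[0,1)$ are the eigenvalues of $I_c^{-1}I_m$ (Dempster et al., 1977). For $0<\beta<1$, set $J=I_o+(1-\beta)I_m$ and

$$e_0=\frac12\sum_j\frac{\beta^2f_j(1-f_j)}{(1-\beta f_j)^2},\qquad e_1=\frac12\sum_j\frac{(1-\beta)^2f_j}{(1-\beta f_j)^2},$$

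$$c_\beta=(1-\beta)e_0+\beta e_1=\frac{\beta(1-\beta)}2\operatorname{tr}(J^{-1}I_m).\tag{2}$$

Direct differentiation gives $\partial_\beta c_\beta=e_1-e_0$, which decreases strictly from a positive to a negative value. Hence $c_\beta$ has a unique maximizer $\beta_*(\theta)\in(0,1)$, continuous in $\theta$. At this point $e_0=e_1=c_*$.

We shall need the following local expansions. Fix $\theta_*$, and let $\Pi_{s,t}$ be the law with density $g_{\theta_*+s}k_{\theta_*+t}$. Under $\Pi_{s,t}$, as $h=|s|+|t|+|u|\to0$,

$$\mathbb E\nabla\log g_{\theta_*+u}=I_o(s-u)+O(h^2),\qquad \mathbb E\nabla\log k_{\theta_*+u}=I_m(t-u)+O(h^2),\tag{3}$$

$$\mathbb E\log\frac{d\Pi_{s,t}}{d\Pi_{0,u}}=\tfrac12s'I_os+\tfrac12(t-u)'I_m(t-u)+O(h^3),\tag{4}$$

with the informations taken at $\theta_*$. The logarithm in (4) has second moment $O(h^2)$. The pair of scores in (3) has bounded fourth moments and second-moment matrix $\operatorname{diag}(I_o,I_m)+O(h)$. To check these facts, expand $\log g$ at $\theta_*+s$ and $\log k$ at $\theta_*+t$, where the scores are centred. Then use that the $\Pi_{s,t}$-mean of a function dominated by a power of $M$ is Lipschitz in $(s,t)$.

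The next lemma is a form of the quadratic strong law for stochastic algorithms (Pelletier, 1998). We include a short proof. Either $\gamma_n=A(n+A')^{-\alpha}$, with $A,A'>0$ and $\frac12<\alpha<1$, and we put $\zeta=0$; or $\gamma_n=1/(n+1)$ and $\zeta=1$. Let $t_n=\sum_{i\le n}\gamma_i$, and let $\mathbb E_n$ denote conditional expectation given the past.

**Lemma 1.** *Let $(u_n),(\xi_n)$ be adapted. Suppose that, on an event $E$, we have $u_n\to0$, $u_{n+1}=u_n+\gamma_n\xi_{n+1}$ for large $n$, and*
$$\mathbb E_n\xi_{n+1}=-Du_n+o(|u_n|),\qquad \mathbb E_n\xi_{n+1}\xi_{n+1}'\to\Gamma,\qquad\mathbb E_n|\xi_{n+1}|^4=O(1),$$
*where $D$ is symmetric and $2D-\zeta I$ is positive definite. Then $t_n^{-1}\sum_{i\le n}u_iu_i'\to\Sigma$ a.s. on $E$, where $D\Sigma+\Sigma D-\zeta\Sigma=\Gamma$.*

**Proof.** Put $W_n=u_nu_n'/\gamma_n$, $v_n=\operatorname{tr}W_n$ and $\mathcal LW=DW+WD-\zeta W$. Since $\gamma_n/\gamma_{n+1}=1+\zeta\gamma_n+o(\gamma_n)$, on $E$ we have

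$$W_{n+1}-W_n=\gamma_n\{\Gamma-\mathcal LW_n+o(1+v_n)\}+\eta_{n+1},\tag{5}$$

with martingale differences satisfying $\mathbb E_n|\eta_{n+1}|^2=O(\gamma_n(1+v_n))$. By the martingale strong law, their partial sums are $o(s_n)$, where $s_n=\sum_{i\le n}\gamma_i(1+v_i)$. For some $\lambda>0$, taking traces gives
$$v_{n+1}-v_l\le\sum_{i=l}^n\gamma_i(\operatorname{tr}\Gamma-\lambda v_i)+o(s_n),\quad\text{uniformly in }l\le n .$$
A fixed $l$ yields $s_n=O(t_n)$. Next take the last $l\le n$ with $\lambda v_l\le\operatorname{tr}\Gamma$, or $l=1$ if there is none. This yields $v_{n+1}=o(t_n)$. Summing (5), we get $\mathcal L(t_n^{-1}\sum_{i\le n}u_iu_i')\to\Gamma$, and $\mathcal L$ is invertible. ∎

**Proposition 1.** *Consider (1) with $\gamma_n=A(n+A')^{-\alpha}$, $\frac12<\alpha<1$, truncated as in Yao (1999). On the event that $\theta_n\to\theta_*$ after finitely many truncations, $Q_{\theta_*}$-a.s.,*
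$$\log\frac{dQ_{\theta_*}}{dP_{\theta_*}}(X_1,\dots,X_n)\sim\frac{A\operatorname{tr}(I_m\Sigma)}{2(1-\alpha)}\,n^{1-\alpha},\qquad\text{where } I_o\Sigma+\Sigma I_o=I_c .$$

**Proof.** Put $u_n=\theta_n-\theta_*$. Given the past, $X_{n+1}$ has law $\Pi_{0,u_n}$. By (3), Lemma 1 applies with $D=I_o$ and $\Gamma=I_c$. By (4) and the martingale strong law, the log-likelihood ratio equals $\frac12\sum_{i<n}u_i'I_mu_i+o(t_n)$. ∎

When this event has probability one, a likelihood ratio test therefore has power tending to one and level at most $\exp(-n^{1-\alpha}/C)$.

**Example with censored data.** When $p=1$, maximizing (2) gives

$$\beta_*=\frac1{1+\sqrt{1-f}},\qquad c_*=\frac12\,\frac{1-\sqrt{1-f}}{1+\sqrt{1-f}}.\tag{6}$$

Let $X$ be exponential with rate $\theta$ and let $Y=\min(X,\ell)$. Then (R) holds with $M(x)=C(1+x)$, and $f=e^{-\ell\theta}$ is the probability of censoring. If half of the lifetimes are censored, $c_*\approx0.086$. The restorer of §3.2 thus keeps the error of every test above $n^{-0.086}$ for large $n$.

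## 3 Optimal detection and the tempered RSEM algorithm

In Theorems 1 and 2, $\beta:\Theta\to(0,1)$ is any continuous function, and $J,e_0,e_1$ are evaluated at $(\beta(\theta),\theta)$. A sequence of events is *negligible* if its probability is $O(n^{-s})$ for every $s$.

### 3.1 A test against all restorers

Fix $\theta_0$, a constant $\beta$, a look-ahead $d$ and a small $\delta>0$. Let $B$ and $B'$ be the closed balls about $\theta_0$ of radii $3\delta$ and $2\delta$. Let $w$ be the uniform law on $B$. Below, $C$ and $H$ do not depend on $\delta$.

Put $r=1/(1-\beta)$, and define the tempered posterior
$$\nu_i(d\theta)\propto w(d\theta)\prod_{j\le d(i)}g_\theta(Y_j)\prod_{j<i}k_\theta(X_j\mid Y_j)^{1-\beta}.$$
With norms taken on $\mathcal X(Y_i)$, let
$$G_i(x)=\int k_\theta(x\mid Y_i)^{1-\beta}\nu_i(d\theta),\qquad\kappa_i=\|G_i\|_r,\qquad q_i^*=(G_i/\kappa_i)^r .$$
Minkowski's inequality gives $0<\kappa_i\le1$. The density $q_i^*$ is a sequential version of the mixture of Sibson (1969). Finally, set
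$$K_n=\prod_{i\le n}\kappa_i,\qquad L_n(\theta)=\sum_{i\le n}\log\frac{q_i^*(X_i)}{k_\theta(X_i\mid Y_i)} .$$

**Lemma 2.** *For every restorer with look-ahead $d$, all $z>0$ and all real $t$,*
$$\int Q_\theta\big(K_n\le z,\ L_n(\theta)\le t\big)\,w(d\theta)\le ze^{(1-\beta)t},$$
$$\int P_\theta\big(K_n\le z,\ L_n(\theta)>t\big)\,w(d\theta)\le ze^{-\beta t}.$$

**Proof.** Put
$$\Lambda_n(\theta)=K_n^{-1}e^{-(1-\beta)L_n(\theta)}=\prod_{i\le n}\frac{k_\theta(X_i\mid Y_i)^{1-\beta}}{G_i(X_i)} .$$
We claim that

$$\int\mathbb E_{Q_\theta}\Lambda_n(\theta)\,w(d\theta)=1.\tag{7}$$

The kernels $q_i$ do not depend on $\theta$, so we may first integrate $\Lambda_n(\theta)\prod_{j\le d(n)}g_\theta(y_j)$ against $w$. By the definition of $G_n$, this integral is unchanged when $\Lambda_n$ is replaced by $\Lambda_{n-1}$. We can then integrate out $x_n$, followed by the $y_j$ with $d(n-1)<j\le d(n)$. Induction gives (7), and Markov's inequality gives the first bound.

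The restorer $q^*$ has likelihood ratio $e^{L_n(\theta)}$ with respect to $P_\theta$. For this restorer, (7) reads $\int\mathbb E_{P_\theta}[K_n^{-1}e^{\beta L_n(\theta)}]\,w(d\theta)=1$. The second bound follows. ∎

The proofs of the next two lemmas are postponed to §3.3.

**Lemma 3.** *Let $\delta$ be small enough and $\theta\in B'$.*

*(i) If $d(n)=n$, then $K_n\le n^{-c_\beta(\theta_0)+C\delta}$ outside a $P_\theta$-negligible event.*

*(ii) If $\sum1/d(n)=\infty$, then $K_n\to0$, $P_\theta$-a.s.*

**Lemma 4.** *There are estimators $\hat\theta_n(Y_1,\dots,Y_n)\in\Theta$ such that, for every $\theta$, outside a $P_\theta$-negligible event,*
$$|\hat\theta_n-\theta|\le C_\theta\Big|\frac1n\sum_{j\le n}\nabla\log g_\theta(Y_j)\Big| .$$

**Theorem 1.** *Assume (R) and let $\varepsilon>0$. There are tests $T_n$, depending only on the model, on $\beta(\cdot)$ and on $\varepsilon$, with the following property. For every on-line restorer, for almost every $\theta$ and for all large $n$,*
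$$P_\theta(T_n=1)\le n^{-e_0(\theta)+\varepsilon},\qquad Q_\theta(T_n=0)\le n^{-e_1(\theta)+\varepsilon}.$$

**Proof.** It is enough to treat powers of 2. For other $n$, we use the test attached to the largest power of 2 below $n$.

*Step (1): a local test.* Fix $\theta_0$ and take $\beta,e_0,e_1,c_\beta$ at $\theta_0$. With $C$ as in Lemma 3, put
$$N=\lfloor n^{1-4\delta}\rfloor,\qquad z=N^{-c_\beta+C\delta},\qquad t=(e_0-e_1)\log N,$$
$$B_n=\{\vartheta\in B:\ |\vartheta-\hat\theta_n|\le n^{-1/2+\delta}\}.$$
Let $T_n=0$ exactly when $K_N\le z$ and $L_N(\vartheta)\le t$ for all $\vartheta\in B_n$.

Let $\theta\in B'$. By Lemma 4 and Rosenthal's inequality, the event $\{\theta\notin B_n\}$ is negligible. It involves only the observations, so it has the same probability under $P_\theta$ and $Q_\theta$. Up to a negligible term, therefore,
$$Q_\theta(T_n=0)\le Q_\theta\big(K_N\le z,\ L_N(\theta)\le t\big).$$

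Under $P_\theta$, outside a negligible event, we also have
$$\Big|\sum_{i\le N}\nabla\log k_\theta(X_i\mid Y_i)\Big|\le N^{1/2}n^{\delta/2},\qquad\sum_{i\le N}M(X_i)\le CN .$$
Taylor's formula then gives $\sup_{\vartheta\in B_n}|L_N(\vartheta)-L_N(\theta)|\le Cn^{-\delta/2}$. By Lemma 3(i), again up to a negligible term,
$$P_\theta(T_n=1)\le P_\theta\big(K_N\le z,\ L_N(\theta)>t-1\big).$$

By Lemma 2 and (2), the two right-hand sides have $w$-integrals at most $N^{-e_1+C\delta}$ and $3N^{-e_0+C\delta}$. The series $\sum n^{-\delta}$ converges along powers of 2. By Markov's inequality and the Borel–Cantelli lemma, for almost every $\theta$ the right-hand sides are eventually at most $n^\delta$ times these bounds. The functions $e_0,e_1$ are continuous. For small $\delta=\delta(\theta_0)$, the assertion thus holds on $B'$ with $\varepsilon/2$ in place of $\varepsilon$.

*Step (2): choosing the ball.* Take a countable, locally finite cover of $\Theta$ by open balls with centres $\theta^{(l)}$ and radii $\delta(\theta^{(l)})$. Apply the local test of the first ball that contains $\hat\theta_n$.

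Fix $\theta$. Outside a negligible event, the selected index belongs to a fixed finite set, and each $l$ in this set satisfies $|\theta-\theta^{(l)}|\le2\delta(\theta^{(l)})$. Each error is therefore bounded by finitely many local errors and a negligible term. ∎

### 3.2 A restorer that attains the bound

**Algorithm (tempered RSEM).**

(i) *Choose a starting time $n_0$ and a value $\vartheta\in\Theta$. Put $\theta_n=\vartheta$ for $n\le n_0$.*

(ii) **R-step:** *for every $n\geq 0$, draw $X_{n+1}$ from $k_{\theta_n}(\cdot\mid Y_{n+1})$.*

(iii) **E-step:** *for $n\ge n_0$, propose $\theta_n+\xi_{n+1}/(n+1)$, where*

$$\xi_{n+1}=J(\theta_n)^{-1}\Big[\nabla\log g_{\theta_n}(Y_{n+1})+\big(1-\beta(\theta_n)\big)\nabla\log k_{\theta_n}(X_{n+1}\mid Y_{n+1})\Big].\tag{8}$$

*The proposal becomes $\theta_{n+1}$ if it lies in $\Theta$. Otherwise $\theta_{n+1}=\theta_n$.*

The bracket in (8) equals $\beta\nabla\log g+(1-\beta)\nabla\log\pi$. The choice $\beta=1$ would give recursive Fisher scoring. The choice $\beta=0$ would give RSEM with the matrix gain of Titterington (1984). Celeux and Diebolt (1992) used a similar blend of exact and simulated updates for off-line estimation.

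The algorithm is *started at random* if $(n_0,\vartheta)$ is drawn, independently of the data, from a law charging every point of $\mathbb N\times\Theta_0$, where $\Theta_0$ is a countable dense subset of $\Theta$.

**Theorem 2.** *Assume (R) and let $\theta_*\in\Theta$. Suppose that the tempered RSEM algorithm is started at random, or that it has a fixed start and converges to $\theta_*$ with positive $Q_{\theta_*}$-probability. Then, for every $\varepsilon>0$ and all large $n$, every test $T$ based on $X_1,\dots,X_n$ satisfies*
$$n^{e_0(\theta_*)+\varepsilon}P_{\theta_*}(T=1)+n^{e_1(\theta_*)+\varepsilon}Q_{\theta_*}(T=0)\ge1 .$$

**Proof.** As in the classical theory of error exponents (Blahut, 1974), we construct a law $R$ lying between $P=P_{\theta_*}$ and $Q=Q_{\theta_*}$. Its form is suggested by risk-sensitive linear control (Whittle, 1981). We first consider a fixed start. Put $u_n=\theta_n-\theta_*$ and $\gamma_n=1/(n+1)$. At $\theta_*$, define
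$$\Omega=I_o+(1-\beta)^2I_m,\qquad A_o=I-\Omega^{-1}J,\qquad A_m=I-(1-\beta)\Omega^{-1}J .$$

*Step (1): construction of $R$.* If $X_{n+1}$ is drawn from $\Pi_{A_ou_n,A_mu_n}$, then (3) gives
$$\mathbb E_n\xi_{n+1}=J^{-1}\big[I_o(A_o-I)+(1-\beta)I_m(A_m-I)\big]u_n+o(|u_n|)=-u_n+o(|u_n|).$$
Moreover $\mathbb E_n\xi_{n+1}\xi_{n+1}'\to J^{-1}\Omega J^{-1}$ as $u_n\to0$. Choose $\rho>0$ so small that the ball of radius $2\rho$ about $\theta_*$ lies in $\Theta$ and that, for $|u_n|<2\rho$, this draw is defined and

$$\mathbb E_n|u_n+\gamma_n\xi_{n+1}|^2\le(1-\gamma_n)|u_n|^2+C\gamma_n^2.\tag{9}$$

By hypothesis, there is $n_1\ge\max(n_0,C/\rho^2)$ for which $F=\{|u_{n_1}|<\rho\}$ has $Q(F)>0$. Put $\tilde u_{n_1}=u_{n_1}$ and $\tilde u_{n+1}=u_n+\gamma_n\xi_{n+1}$. Let $\tau$ be the first $n>n_1$ with $|\tilde u_n|\ge2\rho$. Before $\tau$ every proposal is accepted, so $u_n=\tilde u_n$.

Under $R$, the first $n_1$ data have law $Q(\cdot\mid F)$. Afterwards $X_{n+1}$ is drawn from $\Pi_{A_ou_n,A_mu_n}$ if $n<\tau$, and from $\Pi_{0,0}$ otherwise. By (9),
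$$|\tilde u_{n\wedge\tau}|^2+\sum_{n_1\le i<n\wedge\tau}\gamma_i|u_i|^2+C\sum_{i\ge n}\gamma_i^2$$
is a nonnegative $R$-supermartingale with initial value at most $2\rho^2$. Hence $R(\tau=\infty)\ge\frac12$. On $\{\tau=\infty\}$, the sequence $|u_n|$ converges and $\sum\gamma_i|u_i|^2<\infty$, so $u_n\to0$.

*Step (2): the two likelihood ratios.* Apply Lemma 1 with $D=I$ and $\zeta=1$. On $\{\tau=\infty\}$, $R$-a.s.,
$$\frac1{\log n}\sum_{i\le n}u_iu_i'\to\Sigma=J^{-1}\Omega J^{-1}.$$
Given the past, $X_{n+1}$ has law $\Pi_{0,0}$ under $P$ and law $\Pi_{0,u_n}$ under $Q$. By (4) and the martingale strong law, the likelihood ratios of the first $n$ data satisfy, on the same event,
$$\frac{\log(dR/dP)}{\log n}\to\tfrac12\operatorname{tr}\big[(A_o'I_oA_o+A_m'I_mA_m)\Sigma\big],$$
$$\frac{\log(dR/dQ)}{\log n}\to\tfrac12\operatorname{tr}\big[\big(A_o'I_oA_o+(I-A_m)'I_m(I-A_m)\big)\Sigma\big].$$

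These traces are invariant under linear reparametrization. We may therefore take $I_c=I$ and $I_m=\operatorname{diag}(f_j)$. In a coordinate with fraction $f$,
$$J=1-\beta f,\qquad\Omega=1-f+(1-\beta)^2f=J^2+\beta^2f(1-f),$$
$$A_o=-\frac{\beta(1-\beta)f}\Omega,\qquad A_m=\frac{\beta(1-f)}\Omega,\qquad1-A_m=\frac{(1-\beta)J}\Omega .$$
It follows that
$$(1-f)A_o^2+fA_m^2=\frac{\beta^2f(1-f)}\Omega,\qquad(1-f)A_o^2+f(1-A_m)^2=\frac{(1-\beta)^2f}\Omega .$$
Multiplying by $\Sigma=\Omega/J^2$ shows that the two limits are $e_0$ and $e_1$.

*Step (3): conclusion.* For large $n$, the event
$$\{dR/dP\le n^{e_0+\varepsilon/2},\ \ dR/dQ\le n^{e_1+\varepsilon/2}\}$$
has $R$-probability at least $1/3$. Splitting it according to the value of $T$ gives
$$\tfrac13\le n^{e_0+\varepsilon/2}P(T=1)+n^{e_1+\varepsilon/2}Q(T=0),$$
which proves the assertion.

With a random start, $Q$ dominates a positive multiple of the law obtained from a fixed start with $n_0\ge C/\rho^2$ and $|\vartheta-\theta_*|<\rho$. The argument applies to that law with $n_1=n_0$. ∎

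Taking $\beta=\beta_*$ in both theorems answers the question of §1.

**Corollary 1.** *Under (R), every on-line restorer has $\Delta_n(\theta)\le n^{-c_*(\theta)+o(1)}$ for almost every $\theta$. The tempered RSEM algorithm with $\beta=\beta_*$, started at random, has $\Delta_n(\theta)\ge n^{-c_*(\theta)-o(1)}$ for every $\theta$.*

**Truncations:** Theorem 2 does not assert almost sure convergence of the algorithm. Its proof uses only that proposals near $\theta_*$ are accepted. It therefore also covers truncation at randomly varying bounds (Chen et al., 1988), provided $\theta_*$ is interior to the first compact set.

### 3.3 Proofs of Lemmas 3 and 4

We begin with a bound for one factor $\kappa_i$.

**Lemma 5.** *Given $\theta_0,\beta$ and $C_0$, there is a function $H$ such that the following holds for small $\delta$ and $N\ge N(\delta)$. Let $\theta\in B'$, and let $S$ be symmetric with $NI_o(\theta_0)\le S\le NI_c(\theta_0)$. Let $\nu$ have density proportional to $e^{-U}$ on $B$, where $U$ is $C^2$ and*
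$$|\nabla U(\theta)|\le\delta^2N,\qquad\sup_B\|\nabla^2U-S\|\le C_0\delta N .$$
*Then*
$$\log\Big\|\int k_\vartheta(\cdot\mid y)^{1-\beta}\nu(d\vartheta)\Big\|_r\le-\frac{\beta(1-\beta)}2\operatorname{tr}\big(S^{-1}I_m(y;\theta)\big)+\frac{\delta H(y)}N .$$

**Proof.** *Step (1).* For small $\delta$ we have $\nabla^2U\ge S/2$ on $B$. The minimizer $\vartheta_0$ of $U$ is thus within $C\delta^2\le\delta/2$ of $\theta$, and it is a critical point. In the variable $z=S^{1/2}(\vartheta-\vartheta_0)$, the function $U-\min U$ lies between $(1-C\delta)|z|^2/2$ and $(1+C\delta)|z|^2/2$. The domain of $z$ contains the ball $|z|\le\delta\sqrt N/C$.

For $N\ge N(\delta)$, the moments of $z$ up to order three, absolute or not, are therefore within $C\delta$ of the standard normal ones. If $u$ and $\Sigma_\nu$ are the mean and covariance of $\nu$, we obtain

$$\|\Sigma_\nu-S^{-1}\|\le C\delta/N,\qquad\int|\vartheta-u|^3\nu(d\vartheta)\le CN^{-3/2}.\tag{10}$$

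*Step (2).* Put $\psi_\vartheta=k_\vartheta(\cdot\mid y)^{1/r}$. By (R), $\|\nabla^3\psi_\vartheta\|_r\le H(y)$ on $B$. Taylor's formula and Minkowski's inequality give
$$\Big\|\int\psi_\vartheta\,\nu(d\vartheta)-\psi_u(1+\eta)\Big\|_r\le H(y)N^{-3/2},\qquad\eta=\frac{\operatorname{tr}(\Sigma_\nu\nabla^2\psi_u)}{2\psi_u}.$$
Here $|\eta|\le CM^2/N$, and the information identity gives
$$\int\eta\,k_u\,dx=-\frac{\beta(1-\beta)}2\operatorname{tr}\big(\Sigma_\nu I_m(y;u)\big).$$
We have $|1+\eta|^r\le1+r\eta+C\eta^2(1+|\eta|)^r$, and $x^{1/r}\le1+(x-1)/r$ for $x\geq 0$. Hence
$$\|\psi_u(1+\eta)\|_r\le1+\int\eta\,k_u\,dx+H(y)N^{-2}.$$
We conclude with (10), the bound $\|I_m(y;u)-I_m(y;\theta)\|\le\delta H(y)$, and $\log x\le x-1$. ∎

**Proof of Lemma 3.** Consider the i.i.d. sequences $M(X_j)$, $H(Y_j)$ and $I_m(Y_j;\theta)$, together with the gradients and Hessians of $\log g$ and $\log k$ at $\theta$. Call a time $i$ *typical* if all their empirical means up to $i$ are within $\delta^2/4$ of their expectations. By Rosenthal's inequality, time $i$ fails to be typical with probability $O(i^{-s})$ for every $s$. Thus almost surely all large times are typical. Also, all times $i\ge\lfloor n^\delta\rfloor$ are typical outside a negligible event.

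Suppose that $i$ is large and that $i-1$ and $d(i)$ are typical. Then $\nu_i$ satisfies the conditions of Lemma 5 with
$$N=d(i),\qquad S=S_i=d(i)I_o(\theta_0)+(1-\beta)\,i\,I_m(\theta_0).$$
Indeed, the scores at $\theta$ are centred, and the Hessian varies over $B$ by at most $C\delta\sum_{j\le d(i)}M(X_j)$. Hence

$$\log\kappa_i\le-\frac{\beta(1-\beta)}2\operatorname{tr}\big(S_i^{-1}I_m(Y_i;\theta)\big)+\frac{\delta H(Y_i)}{d(i)}.\tag{11}$$

(i) Here $S_i=iJ$, so the right side of (11) is $\phi_i/i$ with $\phi_i$ i.i.d. At typical times their empirical means $\bar\phi_i$ are bounded, and they are at most $-c_\beta(\theta_0)+C\delta$ by (2). Sum the identity

$$\phi_i/i=\bar\phi_i-\bar\phi_{i-1}+\bar\phi_{i-1}/i\tag{12}$$

over $n^\delta<i\le n$, and use $\kappa_i\le1$ for earlier $i$. This gives $\log K_n\le(-c_\beta(\theta_0)+C\delta)\log n$ for large $n$.

(ii) Since $S_i\le Cd(i)I$, (11) gives $\log\kappa_i\le\phi_i/d(i)$, where now $\phi_i=\delta H(Y_i)-C^{-1}\operatorname{tr}I_m(Y_i;\theta)$. For small $\delta$ these variables have negative mean. The weights $1/d(i)$ are nonincreasing and have infinite sum. Abel summation and the strong law give $\sum\phi_i/d(i)=-\infty$. ∎

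**Proof of Lemma 4.** Embed the observation space measurably in $\mathbb R$. Let $F_\vartheta$ and $\hat F_n$ be the model and empirical distribution functions. Exhaust $\Theta$ by increasing compact sets. In the first of them where this is possible, select measurably a point $\tilde\theta_n$ with $\|F_{\tilde\theta_n}-\hat F_n\|_\infty\le n^{-1/4}$. If there is none, use a fixed point.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\theta$ itself qualifies outside a negligible event. Then $\tilde\theta_n$ lies in a fixed compact set and $\|F_{\tilde\theta_n}-F_\theta\|_\infty\le2n^{-1/4}$. The map $\vartheta\mapsto F_\vartheta$ is continuous and injective. Hence $\{|\tilde\theta_n-\theta|>\delta\}$ is negligible for each $\delta>0$.

Let $\hat\theta_n$ be the root of the observed likelihood equation nearest to $\tilde\theta_n$, or $\tilde\theta_n$ itself if there is no unique nearest root. Take $\delta$ small. Outside a negligible event, the mean log-likelihood is uniformly strongly concave on the ball of radius $3\delta$ about $\theta$, and its gradient at $\theta$ is at most $\delta^2$. It then has a unique critical point in that ball, and this point satisfies the stated bound. Being within $\delta/2$ of $\theta$, it is the nearest root. ∎

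## 4 Feedback and delay

### 4.1 Restored values must be reused

Simulated values carry no new information about $\theta$. It may therefore seem best to restore from the observations alone, for instance with the current maximum likelihood estimate or a fresh posterior draw. We show that this is suboptimal. Say that an on-line restorer has *no feedback* if $q_n$ depends only on $Y_1,\dots,Y_n$.

**Theorem 3.** *Under (R), every on-line restorer with no feedback satisfies, for almost every $\theta$,*
$$\Delta_n(\theta)\le n^{-\bar c(\theta)+o(1)},\qquad\text{where}\quad\bar c=\frac12\sum_j\frac{f_j}{4-3f_j}>c_* .$$

**Proof.** Put $s_j=\sqrt{1-f_j}$. By (6), $2c_*\le\sum(1-s_j^2)/(1+s_j)^2$, whereas $2\bar c=\sum(1-s_j^2)/(1+3s_j^2)$. Since $(1+s)^2>1+3s^2$ for $0<s<1$, we have $\bar c>c_*$.

*Step (1).* Take $\beta=\frac12$ and $B,B',w$ as in §3.1. Let $a_i(\theta)$ be the Hellinger affinity between $k_\theta(\cdot\mid Y_i)$ and $q_i$. Given the observations, both laws are products. Hence
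$$\Delta_n(\theta)\le\mathbb E_\theta\prod_{i\le n}a_i(\theta).$$
Replacing a singular part of $q_i$ by an absolutely continuous one can only increase $a_i$. We may thus write $a_i(\theta)=\langle\psi_{\theta,i},\chi_i\rangle$, where $\psi_{\theta,i}=k_\theta(\cdot\mid Y_i)^{1/2}$ and $\chi_i=q_i^{1/2}$ are unit vectors of $L^2$.

Put $h_i=\sup_{\vartheta\in B}\|\psi_{\vartheta,i}-\chi_i\|_2$. If $h_i\le1$, let $\tilde a_i=a_i$, which is at least $\frac12$ on $B$. Otherwise let $\tilde a_i=1$. Define
$$\tilde\nu_i(d\vartheta)\propto w(d\vartheta)\prod_{j\le i}g_\vartheta(Y_j)\prod_{j<i}\tilde a_j(\vartheta),\qquad\tilde K_n=\prod_{i\le n}\int\tilde a_i\,d\tilde\nu_i .$$
The induction used for (7) gives $\int\mathbb E_\theta[\tilde K_n^{-1}\prod_{i\le n}\tilde a_i(\theta)]\,w(d\theta)=1$. Since $a_i\le\tilde a_i$,

$$\int\mathbb E_\theta\Big[\mathbf 1_{\tilde K_n\le z}\prod_{i\le n}a_i(\theta)\Big]w(d\theta)\le z.\tag{13}$$

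*Step (2).* Let $\theta\in B'$. We show that, outside a negligible event,

$$\prod_{i\le n}a_i(\theta)\ge n^{-p}\quad\Longrightarrow\quad\tilde K_n\le n^{-\bar c(\theta_0)+C\delta}.\tag{14}$$

The premise implies $\sum_{i\le n}\|\psi_{\theta,i}-\chi_i\|_2^2\le2p\log n$. Also $h_i\le\|\psi_{\theta,i}-\chi_i\|_2+\delta H(Y_i)$. Include $H(Y_j)^2$ in the definition of typical times. For typical $i$ between $\lfloor n^\delta\rfloor$ and $n$, with $n$ large, the Cauchy–Schwarz inequality gives

$$\sum_{j\le i}H(Y_j)\|\psi_{\theta,j}-\chi_j\|_2\le C\sqrt{i\log n},\qquad\sum_{j\le i}H(Y_j)h_j\le C\delta i.\tag{15}$$

Differentiating $\|\psi_{\vartheta,j}\|_2^2=1$ gives $\langle\nabla\psi,\psi\rangle=0$ and $\langle\nabla^2\psi,\psi\rangle=-\frac14I_m(Y_j;\vartheta)$. Consequently,
$$|\nabla\log\tilde a_j(\theta)|\le H(Y_j)\|\psi_{\theta,j}-\chi_j\|_2,\qquad\sup_B\big\|\nabla^2\log\tilde a_j+\tfrac14I_m(Y_j;\cdot)\big\|\le H(Y_j)h_j .$$
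Both bounds are immediate when $h_j>1$. By (15), Lemma 5 applies to $\tilde\nu_i$ with $N=i$ and $S=i\tilde J$, where $\tilde J=(I_o+\frac14I_m)(\theta_0)$.

When $h_i\le1$, we have $\int\tilde a_i\,d\tilde\nu_i\le\|\int\psi_{\vartheta,i}\,\tilde\nu_i(d\vartheta)\|_2$. Therefore
$$\log\int\tilde a_i\,d\tilde\nu_i\le\frac1i\Big\{-\tfrac18\operatorname{tr}\big(\tilde J^{-1}I_m(Y_i;\theta)\big)+H(Y_i)(\delta+h_i)\Big\}.$$
This also holds when $h_i>1$, because the right side is then nonnegative for a large enough $H$. At $\theta_0$ we have $\frac18\operatorname{tr}(\tilde J^{-1}I_m)=\bar c$. Summation by (12), together with (15), proves (14).

*Step (3).* Take $z=n^{-\bar c(\theta_0)+C\delta}$. By (14), $\Delta_n(\theta)$ is at most the integrand in (13), plus $n^{-p}$, plus a negligible term. Note that $\bar c<p$ and that $\Delta_n$ is nonincreasing. The Borel–Cantelli argument of Theorem 1 gives $\Delta_n(\theta)\le n^{-\bar c(\theta_0)+C\delta}$ for large $n$ and almost every $\theta\in B'$. Countable covers by arbitrarily small balls, and the continuity of $\bar c$, finish the proof. ∎

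### 4.2 How long must the restorer wait?

**Theorem 4.** *Assume (R). If $\sum1/d(n)=\infty$, every restorer with look-ahead $d$ has $Q_\theta\perp P_\theta$ for almost every $\theta$. If $\sum1/d(n)<\infty$, there is a restorer with look-ahead $d$ for which $Q_\theta$ and $P_\theta$ are equivalent for every $\theta$.*

**Proof.** Suppose that the series diverges. Put $\Delta_\infty=\lim\Delta_n$, which vanishes exactly when the two laws are singular. Consider the test that answers "genuine" when $K_n\le z$ and $L_n(\theta)\le0$. By Lemma 2,
$$\int_{B'}\Delta_\infty\,dw\le2z+\int_{B'}P_\theta(K_n>z)\,w(d\theta).$$
Let $n\to\infty$, using Lemma 3(ii), and then let $z\to0$. Thus $\Delta_\infty=0$ almost everywhere on $B'$, and countably many such balls cover $\Theta$.

Suppose that the series converges, and draw $X_n$ from $k_{\hat\theta_{d(n)}}(\cdot\mid Y_n)$. Given all the observations, $P_\theta$ and $Q_\theta$ are product measures with equivalent factors. By Lemma 4 and the Borel–Cantelli lemma, the squared Hellinger distance between the $n$-th factors is almost surely eventually at most
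$$H(Y_n)\Big|\frac1{d(n)}\sum_{j\le d(n)}\nabla\log g_\theta(Y_j)\Big|^2 .$$
By the Cauchy–Schwarz inequality, this has expectation $O(1/d(n))$. The squared distances are thus almost surely summable, and the conditional laws are equivalent by the theorem of Kakutani (1948). The observations have the same law under $P_\theta$ and $Q_\theta$, so these laws are equivalent too. ∎

For example, waiting until time $n\log n$ to restore the $n$-th record is not enough, while waiting until time $n(\log n)^2$ is.

## 5 Application to finite mixtures

### 5.1 Gaussian mixtures

Let $X=(Y,Z)$, where $Z\in\{1,\dots,m\}$, $m\ge2$, has probabilities $\alpha_l>0$, and $Y$ is $\mathcal N(\mu_l,\sigma_l^2)$ given $Z=l$. As in Yao (1999), the weights are parametrized by their logits. We order the means, $\mu_1<\dots<\mu_m$.

Assumptions (R)(a) and (R)(b) hold with $M=C(1+y^2)^3$. Identifiability is due to Teicher (1963). The products of the component densities with $1,y,y^2$ are linearly independent, so $I_o$ is positive definite. Put $\tau_l(y;\theta)=P_\theta(Z=l\mid Y=y)$. The conditional score of the first logit is $\mathbf 1_{Z=1}-\tau_1(Y;\theta)$, so $I_m\ne0$. Theorems 1–4 therefore apply. Overfitted mixtures, for which $I_o$ is singular, are not covered.

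The tempered algorithm needs two changes in the RSEM updates. The gain $\gamma_n$ becomes $J(\theta_n)^{-1}/(n+1)$, and each indicator $\mathbf 1_{Z_{n+1}=l}$ is replaced by
$$\beta\,\tau_l(Y_{n+1};\theta_n)+(1-\beta)\,\mathbf 1_{Z_{n+1}=l}.$$
The probabilities $\tau_l$ are already computed in the R-step.

### 5.2 An unknown mixing proportion

Let $g=\alpha\varphi_1+(1-\alpha)\varphi_2$, where $\varphi_1,\varphi_2$ are known, distinct, positive densities. Then (R) holds with constant $M$, and
$$f=\int\frac{\varphi_1\varphi_2}{g}\,dy$$
measures the overlap of the two components. Formula (6) and Theorem 3 give the following values.

| $f$ | Optimal weight $\beta_*$ | Optimal exponent $c_*$ | Lower bound $\bar c$ without feedback |
|---|---|---|---|
| 0.25 | 0.536 | 0.036 | 0.038 |
| 0.50 | 0.586 | 0.086 | 0.100 |
| 0.75 | 0.667 | 0.167 | 0.214 |
| 0.90 | 0.760 | 0.260 | 0.346 |

Table 1: Detection exponents. A smaller exponent means a more faithful restoration.

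By (3), the mean field of the optimal recursion under $Q_{\theta_*}$ has slope $-I_o/J=-\sqrt{1-f}$. For $f>3/4$, its absolute value is below $1/2$, the threshold in the usual root-$n$ central limit theorem for gains $1/n$. The tuning that best imitates complete data then differs sharply from the one that would be chosen for estimation.
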